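# Trading Observations for Computation in Bayesian Controlled Markov Chains

Claude

*Autonomous unpublished manuscript*

## 0. Summary

A finite Markov decision process is driven by i.i.d. observations whose law is drawn from an arbitrary prior. We assume only that the predictive distributions can be sampled, and ask how much data a polynomial-time controller needs in order to earn the Bayes value. In sections 2 and 3 we show that a polylogarithmic factor more data suffices, whatever the sizes of the parameter space and the observation space. In section 4 we show that without extra data the Bayes value is PSPACE-hard to approximate, even if the actions have no influence on what is observed. Under the randomized exponential time hypothesis the polylogarithmic factor is necessary, up to its exponent.

## 1. Introduction and Preliminaries

We work in the model of van Hee (1976). It has a finite *state space* $S$, a finite *action space* $A$, rewards $r:S\times A\to[0,1]$, a discount factor $\beta\in[0,1)$ and a set $B\subset S$. Put $H:=1/(1-\beta)$.

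Outside $B$ the state moves according to a known law $P(\cdot|x,a)$. At the $k$-th visit to $B$, after choosing action $a$ in state $x$, the controller observes $Y_k$, and the next state has law $P(\cdot|x,a,Y_k)$. The *external process* $Y_1,Y_2,\dots$ is i.i.d. with law $p(\cdot|\theta)$ on a finite set $E$. The parameter $\theta$ is drawn from a prior $q$ on a finite set $\Theta$. We fix a starting state $s$ and define the return of a strategy $\pi$ and the *Bayes value* by

$$v(\pi):=\mathbb E^\pi\sum_{n\ge0}\beta^n r(X_n,A_n),\qquad v:=\sup_\pi v(\pi).$$

Van Hee bounds $v$ from above by the expected return $w$ of a controller who knows $\theta$. He refines his bounds by backward induction over all posteriors reachable with $n$ observations. There can be $\binom{n+|E|-1}{n}$ of them.

We allow $E$ and $\Theta$ to be too large to list. The prior is given by a *sampler* which, on input $y_1,\dots,y_n$ of positive probability, draws from the conditional law of $Y_{n+1}$. An *operation* is a call of the sampler, an evaluation of $P$, a random draw or an arithmetic step.

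A controller works at *rate* $\lambda$ if, together with each $Y_k$, it sees $\lambda-1$ further independent draws from $p(\cdot|\theta)$. These *extra observations* do not affect the state, and none is available before $Y_1$. For example, if $\lambda$ shops with the same demand distribution share their records, each works at rate $\lambda$. Let $v_\lambda$ be the Bayes value at rate $\lambda$, so that $v=v_1\le v_2\le\dots\le w$.

**Theorem 1.** For $0<\varepsilon<1$ there is a rate

$$\lambda=O\big(\varepsilon^{-3}\ln^3(2|S||A|H/\varepsilon)\big)$$

such that the following holds for all $E$, $\Theta$ and $q$.

i) There is a strategy $\hat\pi$ at rate $\lambda$ with $v(\hat\pi)\ge v-\varepsilon H$. Its number of operations per time step is polynomial in $|S|$, $|A|$, $H$ and $1/\varepsilon$.

ii) With a polynomial number of operations, and without observations, one can compute a number $\hat v$ such that $v-\varepsilon H\le\hat v\le v_\lambda+\varepsilon H$ with probability at least $1-\varepsilon$.

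**Theorem 2.** Consider models with $B=S$ in which $P$ and $r$ are given as tables and the sampler runs in polynomial time. Let $N:=|S||A||E|H$ be the size of the model.

i) It is PSPACE-hard to distinguish $v\ge0.97H$ from $v\le0.03H$.

ii) Let $\lambda(N)=(\ln N)^{o(1)}$. Under the randomized exponential time hypothesis, no randomized algorithm distinguishes $v\ge0.97H$ from $v_{\lambda(N)}\le0.03H$ in time polynomial in $N$. Consequently no polynomial-time controller at rate $\lambda(N)$ earns $v-0.9H$ in all these models.

The hypothesis in ii) says that, for some $c>0$, no randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$.

We first pass to the observation epochs. After each action $a$ in a state $x$, stop the process with probability $1-\beta$. On stopping, declare *win* with probability $r(x,a)$ and *lose* otherwise. The probability of winning is then $v(\pi)/H$.

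Let $\mathcal U:=(B\times A)\cup\{\text{win},\text{lose}\}$. The $k$-th *position* $U_k\in\mathcal U$ is the state-action pair on which $Y_k$ acts, or the outcome if the process has stopped before then.

We consider functions $V:\mathcal U\to[0,1]$ with $V(\text{win})=1$ and $V(\text{lose})=0$. Let $(\Gamma V)(x)$ be the largest expected value of $V$ at the next position, starting from state $x$:

$$(\Gamma V)(x)=\max_a\{(1-\beta)r(x,a)+\beta V(x,a)\},\quad x\in B,$$

$$(\Gamma V)(x)=\max_a\Big\{(1-\beta)r(x,a)+\beta\sum_tP(t|x,a)(\Gamma V)(t)\Big\},\quad x\notin B.$$

This is an ordinary discounted problem in which $\theta$ plays no part. We call a policy $f:S\to A$ that attains all the maxima *$V$-greedy*. Policy iteration finds one in a number of operations polynomial in $|S|,|A|,H$ (Ye (2011)).

For $y\in E$ and $z\in E^n$ define

$$(D_yV)(x,a):=\sum_tP(t|x,a,y)(\Gamma V)(t),\qquad D_zV:=\frac1n\sum_{i=1}^nD_{z_i}V,$$

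leaving the values at win and lose unchanged. The operators $\Gamma$ and $D_z$ are monotone, convex in each coordinate, and non-expansive in the supremum norm.

Next we fix the parameters. Let $R$ be the least positive integer for which

$$L:=\ln(9R^4H|S||A|)\quad\text{and}\quad\kappa:=L/R\quad\text{satisfy}\quad\kappa\le\varepsilon/30.$$

Then $R\ge60$ and $R=O(\varepsilon^{-1}\ln(2|S||A|H/\varepsilon))$. Let $J$ be the least positive integer with $R^{J-1}\ge H$. Put $k_0:=n_0:=0$ and

$$k_j:=R^j,\quad n_j:=R^{j+2}\quad(1\le j\le J),\qquad K:=k_J,\qquad\lambda:=2R^3+1.$$

*Stage* $j$ consists of the epochs $k$ with $k_{j-1}<k\le k_j$. We have

1.1. $$RH\le K\le R^2H,\qquad J\le L,\qquad(2n_J+1)|\mathcal U|\le e^L,\qquad\beta^K\le\kappa.$$

For laws $\sigma,\rho$ on a finite set let $h^2(\sigma,\rho):=\sum(\sqrt\sigma-\sqrt\rho)^2$. The Hellinger distance $h$ is a metric, and Markov kernels do not increase it. Its square is at most the relative entropy and at most twice the total variation distance. Finally, let $\psi(x):=x-\kappa x^2$, which is increasing and concave on $[0,1]$.

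**Lemma 3.** For every function $g$ with values in $[0,1]$,

$$\sum\sigma\,\psi(g)\le\psi\Big(\sum\rho\,g\Big)+\frac2\kappa h^2(\sigma,\rho).$$

*Proof.* Put $m:=\sum\rho g$, $b^2:=\sum\sigma(g-m)^2$ and $h:=h(\sigma,\rho)$. We have $\sigma-\rho=2\sqrt\sigma(\sqrt\sigma-\sqrt\rho)-(\sqrt\sigma-\sqrt\rho)^2$, so the Cauchy–Schwarz inequality gives

$$\sum\sigma(g-m)=\sum(\sigma-\rho)(g-m)\le2hb+h^2.$$

Since $0\le\psi'(m)\le1$,

$$\sum\sigma\psi(g)=\psi(m)+\psi'(m)\sum\sigma(g-m)-\kappa b^2\le\psi(m)+h^2+h^2/\kappa.\qquad\square$$

The next lemma says that one position reveals little about a typical member of a large random set.

**Lemma 4.** Let $I$ be a uniformly distributed $m$-element subset of $\{1,\dots,n\}$, where $1\le m\le n\le2n_J$. Let $U$ be any random variable with values in $\mathcal U$, and put $\alpha_i:=\mathbb P[i\in I\mid U]$. Then

i) $\mathbb E\,h^2\big((\alpha_i/m)_i,(1/n)_i\big)\le L/m$;

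ii) if $n=2m$, then $\mathbb E\sum_i(\sqrt{\alpha_i}-\sqrt{1-\alpha_i})^2\le2L$.

*Proof.* We may assume $m<n$. Let $\mathrm{ent}$ and $\mathrm{kl}$ denote the entropy and the relative entropy of Bernoulli laws. By subadditivity, $\mathbb E\sum_i\mathrm{ent}(\alpha_i)$ is at least the conditional entropy of $I$ given $U$. That entropy is at least $\ln\binom nm-\ln|\mathcal U|$. Moreover $\ln\binom nm\ge n\,\mathrm{ent}(m/n)-\ln(n+1)$. Since $\sum_i\alpha_i=m$, 1.1 gives

$$\mathbb E\sum_i\mathrm{kl}(\alpha_i,m/n)=n\,\mathrm{ent}(m/n)-\mathbb E\sum_i\mathrm{ent}(\alpha_i)\le L.$$

The log-sum inequality shows that $\sum_i(1-\alpha_i)\ln\frac{1-\alpha_i}{1-m/n}\ge0$. Hence $\mathbb E\sum_i\alpha_i\ln(\alpha_in/m)\le L$, which proves i). For ii), Pinsker's inequality gives $(\sqrt\alpha-\sqrt{1-\alpha})^2\le(2\alpha-1)^2\le2\,\mathrm{kl}(\alpha,\frac12)$. □

## 2. Approximations

We introduce an auxiliary problem in which information arrives only $J$ times. At the start of stage $j$ a sample of the external process is extended to length $n_j$ and shown to the controller. Throughout that stage the state is driven by uniform draws from this sample.

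Write $z^j:=(z_1,\dots,z_{n_j})$, and similarly $Y^j$. Define functions $V^j(z^j)$ on $\mathcal U$ by $V^J:=1_{\{\text{win}\}}$ and

2.1. $$V^{j-1}(z^{j-1}):=\mathbb E\big[D_{Y^j}^{\,k_j-k_{j-1}}V^j(Y^j)\ \big|\ Y^{j-1}=z^{j-1}\big].$$

By exchangeability, $V^j(z^j)$ is symmetric in $z_1,\dots,z_{n_j}$.

**Lemma 5.** $v/H\le(\Gamma V^0)(s)+6\kappa$.

*Proof.* Fix a strategy at rate 1. Its position $U_k$ is a function of $Y_1,\dots,Y_{k-1}$ and of randomness independent of $(\theta,Y)$. Put $V_0:=V^0$. For $k$ in stage $j$ put $V_k:=D_{Y^j}^{\,k_j-k}V^j(Y^j)$.

Given the whole sequence $Y$ and the history up to $U_k$, the mean of $V_k(U_{k+1})$ is at most $(D_{Y_k}V_k)(U_k)$. Since $\psi$ is increasing and concave,

2.2. $$\mathbb E\,\psi(V_k(U_{k+1}))\le\mathbb E\,\psi((D_{Y_k}V_k)(U_k)).$$

Let $W$ be a uniformly shuffled copy of $Y^j$, and let $I$ be the set of slots of $W$ that hold $Y_k,\dots,Y_{n_j}$. The shuffle is independent of $W$, so $I$ is uniform given $W$. Given $(W,I,U_k)$, the slot of $Y_k$ is uniform on $I$.

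Lemma 4 i), applied conditionally on $W$, therefore bounds the distance between the law of this slot given $(W,U_k)$ and the uniform law. As $V_k$ is a function of $W$, lemma 3 yields

2.3. $$\mathbb E\,\psi((D_{Y_k}V_k)(U_k))\le\mathbb E\,\psi((D_{Y^j}V_k)(U_k))+\frac{2L}{\kappa(n_j-k+1)}.$$

If $k$ is not the first epoch of its stage, then $D_{Y^j}V_k=V_{k-1}$. If it is the first, then $U_k$ and $Y^j$ are independent given $Y^{j-1}$. By 2.1, the mean of $(D_{Y^j}V_k)(U_k)$ given $(Y^{j-1},U_k)$ is then $V_{k-1}(U_k)$. In both cases

2.4. $$\mathbb E\,\psi((D_{Y^j}V_k)(U_k))\le\mathbb E\,\psi(V_{k-1}(U_k)).$$

The error terms in 2.3 add up to at most $(2/\kappa)JL/(R^2-1)\le4\kappa$. Chaining 2.2–2.4 over $k=1,\dots,K$ gives

$$(1-\kappa)\,\mathbb P[U_{K+1}=\text{win}]\le\mathbb E\,V^0(U_1)+4\kappa\le(\Gamma V^0)(s)+4\kappa.$$

The probability of winning later is at most $\beta^K\le\kappa$. □

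We evaluate 2.1 by nested simulation. Put $\hat V^J:=V^J$. To draw $\hat V^{j-1}(z^{j-1})$, do the following $R^3$ times independently and average the results: extend $z^{j-1}$ to $z^j$ with the sampler, draw $\hat V^j(z^j)$, and compute $D_{z^j}^{\,k_j-k_{j-1}}\hat V^j(z^j)$. The recursion has at most $R^{3J}=K^3$ leaves, so it takes polynomially many operations.

Let $\bar V^j(z^j)$ be the mean of $\hat V^j(z^j)$, and put $\bar u:=(\Gamma\bar V^0)(s)$. Convexity and monotonicity of $D_z$ give $\bar V^j\ge V^j$ by backward induction. Hence, by lemma 5,

2.5. $$v/H\le\bar u+6\kappa.$$

Each coordinate of $\hat V^j(z^j)$ is an average of $R^3$ independent variables in $[0,1]$. Hoeffding's lemma and the usual maximal inequality give

2.6. $$\mathbb E\,\|\hat V^j(z^j)-\bar V^j(z^j)\|_\infty\le\eta:=\sqrt{L/(2R^3)}.$$

A *rehearsal* on a sequence $z$ is the following simulation of the auxiliary problem.

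- Draw $\hat V^0$ and follow a $\hat V^0$-greedy policy $f_0$ from $s$ to the first position $U_1$.
- At the start of stage $j$, draw $\hat V^j=\hat V^j(z^j)$ afresh. For each $k$ in this stage let $f_k$ be greedy for $D_{z^j}^{\,k_j-k}\hat V^j$.
- At epoch $k$ of stage $j$, draw $i_k$ uniformly from $\{1,\dots,n_j\}$. Let $z_{i_k}$ act on $U_k$, and follow $f_k$ to $U_{k+1}$. The positions win and lose stay fixed.

The first $j$ stages of a rehearsal use only $z^j$.

**Lemma 6.** If $z$ has the law of $Y^J$ under the prior, the rehearsal satisfies $\mathbb P[U_{K+1}=\text{win}]\ge\bar u-\kappa$.

*Proof.* Put $m_j:=\mathbb E\,\bar V^j(z^j)(U_{k_j+1})$. By 2.6 and convexity, $m_0\ge\mathbb E(\Gamma\hat V^0)(s)-\eta\ge\bar u-\eta$. For $j\ge1$ the choice of the $f_k$ gives

$$m_j+\eta\ge\mathbb E\,\hat V^j(U_{k_j+1})=\mathbb E\,\big(D_{z^j}^{\,k_j-k_{j-1}}\hat V^j\big)(U_{k_{j-1}+1})=m_{j-1}.$$

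The last equality holds because $(z^j,\hat V^j)$ and $U_{k_{j-1}+1}$ are independent given $z^{j-1}$. Finally, $m_J$ is the probability in question, and $J\eta\le\kappa^{3/2}\le\kappa$. □

## 3. Construction of the strategy

The plan of a rehearsal cannot simply be applied to the real system. It relies on the driving observations being members of the sample on which it was computed. For instance, the state may store an observation, and the planner may value that state highly only because this observation is in the sample.

Our controller therefore inserts each real observation into its sample. It then looks for a rehearsal that has reached the same position and is about to use that very observation.

In stage $j$ the controller keeps a *pool* $W\in E^{2n_j}$. A *rehearsal on the pool* draws a uniform permutation $\omega$, puts $z_i:=W_{\omega(i)}$, and runs the first $j$ stages on $z$. We call $\omega(i_k)$ the *slot used* at epoch $k$.

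The strategy $\hat\pi$ begins with an empty pool, draws $f_0$ as in a rehearsal, and follows it. After seeing $Y_k$, with $k$ in stage $j$, it performs four steps.

1. If $k$ is the first epoch of the stage, enlarge the pool to length $2n_j$ with unused extra observations, and shuffle it.
2. Choose a slot $i$ uniformly.
3. Overwrite $W_i$ by $Y_k$.
4. Run $M_j:=4n_j^2|\mathcal U|$ independent rehearsals on the pool. Select the first one whose $k$-th position equals the real $U_k$ and whose slot used at epoch $k$ is $i$. Follow its policy $f_k$ to the next position. If there is no such rehearsal, follow a fixed policy.

Once $U_{K+1}$ has been reached the strategy acts arbitrarily. Step 1 is feasible at rate $\lambda$, since at least $2R^3R^{j-1}=2n_j$ extra observations have arrived by then.

**Lemma 7.** Fix $\theta$ with $q(\theta)>0$. Let $a_\theta$ be the probability of $U_{K+1}=\text{win}$ in a rehearsal on an i.i.d. sequence with law $p:=p(\cdot|\theta)$. Then under $\theta$ the strategy $\hat\pi$ wins with probability at least $a_\theta-21\kappa$.

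*Proof.* For the analysis, continue the four steps after the process has stopped. Under $\theta$ they form a time-inhomogeneous Markov chain on the variables $(W,U)$ or $(W,U,i)$. We call it the *real chain*.

For $k$ in stage $j$, let $\mu_k$ be the joint law of the pool, the position $U_k$ and the slot used at epoch $k$, in a rehearsal on a pool with i.i.d. entries of law $p$. We define a *reference chain* with the same start and the same step 1, and with the other steps changed as follows.

2′. Draw $i$ from its conditional law under $\mu_k$ given $(W,U)$.

3′. Redraw $W_i$ from its conditional law under $\mu_k$ given $U$, $i$ and the other entries of $W$.

4′. Draw $f_k$ from its exact conditional law in a rehearsal given $(W,U,i)$. Let $W_i$ act on $U$ and follow $f_k$.

By induction, the reference chain has at every moment the law of the corresponding variables of a rehearsal on an i.i.d. pool. For steps 2′, 3′ and 4′ this is immediate. For step 1, note that $U_{k_{j-1}+1}$ depends on $z$ only through $z^{j-1}$. So enlarging and shuffling the old pool gives the same joint law as rehearsing on the larger pool. In particular, the reference chain ends in win with probability $a_\theta$.

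We now bound the squared Hellinger distance between the kernels of the two chains, averaged over the law of the reference chain. Let $I:=\{\omega(1),\dots,\omega(n_j)\}$ and $\alpha_i:=\mathbb P[i\in I\mid W,U_k=u]$ in a rehearsal. Then

$$\mu_k(W,u,i)=\mu_k(W,u)\,\alpha_i/n_j.$$

*Step 2.* Lemma 4 i), applied conditionally on $W$, gives the bound $L/n_j$.

*Step 3.* Let $C$ be the real kernel, which redraws $W_i$ from $p$. The laws $\mu_k$ and $\mu_kC$ agree on all variables other than $W_i$. The quantity to be bounded is therefore $h^2(\mu_k,\mu_kC)$. Introduce the law

$$\mu'(W,u,i):=\mu_k(W,u)\,\frac{1-\alpha_i}{n_j}=\frac{1}{2n_j}\,\mathbb P[U_k=u\mid W,\ i\notin I]\prod_lp(W_l).$$

A rehearsal never reads a slot outside $I$, so the conditional probability on the right does not depend on $W_i$. Hence $\mu'C=\mu'$, and

$$h(\mu_k,\mu_kC)\le h(\mu_k,\mu')+h(\mu'C,\mu_kC)\le2h(\mu_k,\mu').$$

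By lemma 4 ii), $h^2(\mu_k,\mu')\le2L/n_j$. This gives the bound $8L/n_j$.

*Step 4.* If the search succeeds, the selected policy has exactly the law in 4′. Since $x(1-x)^M\le1/M$ on $[0,1]$, the mean probability of failure is

$$\mathbb E\sum_{u,i}\mu_k(u,i|W)\big(1-\mu_k(u,i|W)\big)^{M_j}\le\frac{2n_j|\mathcal U|}{M_j}=\frac1{2n_j}.$$

This gives the bound $1/n_j\le L/n_j$.

Summed over all epochs, these bounds amount to at most $10JL/R^2\le10\kappa^2$.

At each moment, let $g$ be the probability that the real chain ends in win, as a function of its current state. The real kernels preserve the conditional mean of $g$. Apply lemma 3 at every step, with $\rho$ the real kernel and $\sigma$ the reference kernel, and average over the reference chain. We obtain

$$(1-\kappa)\,a_\theta\le\mathbb P^{\hat\pi}_\theta[U_{K+1}=\text{win}]+20\kappa.\qquad\square$$

*Proof of theorem 1.* Average lemma 7 over the prior, and use lemma 6 and 2.5:

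3.1. $$v/H-6\kappa\le\bar u\le v(\hat\pi)/H+22\kappa\le v_\lambda/H+22\kappa.$$

Since $28\kappa\le\varepsilon$, we have $v(\hat\pi)\ge v-\varepsilon H$. By 1.1, both $M_j$ and the cost of one rehearsal are polynomial. This proves i).

For ii) take $\hat v:=H(\Gamma\hat V^0)(s)$. By Hoeffding's inequality, $|\hat v/H-\bar u|>\kappa$ has probability at most $2|\mathcal U|e^{-2R^3\kappa^2}\le e^{-R}\le\varepsilon$. Now apply 3.1. □

The loss from comparing two different rates can be large at only a few scales.

**Corollary 8.** For all but at most $1/\varepsilon$ integers $l\ge1$, the construction gives a strategy at rate $\lambda^l$ that earns at least $v_{\lambda^l}-2\varepsilon H$. Its cost is polynomial in $|S|,|A|,H,1/\varepsilon$ and the rate.

*Proof.* The problem at rate $\lambda^{l-1}$ is a problem at rate 1 with observation space $E^{\lambda^{l-1}}$. Since $\lambda$ does not depend on $E$, theorem 1 gives a strategy at rate $\lambda^l$ that earns $v_{\lambda^{l-1}}-\varepsilon H$. The increments $v_{\lambda^l}-v_{\lambda^{l-1}}$ are nonnegative and their sum is at most $H$. □

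## 4. Lower bounds

We let the controller act as the prover in an interactive proof. The verifier's coins are hidden in $\theta$, and the i.i.d. observations disclose them one at a time.

A *sum-check system* over a prime field $F$ consists of positive integers $m,m',d$, indices $a(j)\in\{0,\dots,j-1\}$, maps $\Phi_j$ and functions $\tau_j:F^j\to F$ for $0\le j\le m$. With $c_0:=0$, we require:

- for $j\ge1$, the function $\tau_j(c_1,\dots,c_{j-1},\cdot)$ is a polynomial of degree at most $d$;
- $\tau_{j-1}(c_1,\dots,c_{j-1})=\Phi_j\big(\tau_j(c_1,\dots,c_{j-1},\cdot),\,c_{a(j)}\big)$;
- $\tau_m$ is a product of $m'$ factors, each depending on at most three arguments.

The input consists of the indices and of tables for the $\Phi_j$ and the factors. The question is whether $\tau_0=0$.

**Lemma 9.** Let a sum-check system with $|F|\ge100md$ and an integer $\lambda\ge1$ be given. In time polynomial in $m,m',|F|^d$ and $\lambda^m$ one can construct a model as in theorem 2, of size polynomial in the same quantities, such that

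$$v\ge0.97H\ \text{ if }\tau_0=0,\qquad v_\lambda\le0.03H\ \text{ if }\tau_0\ne0.$$

*Proof.* Put $\Delta:=800m^2\lambda^m$, $t_0:=0$ and

$$d_j:=\lceil\lambda t_{j-1}/m\rceil+\Delta,\qquad t_j:=m(d_j+1+\Delta).$$

Then $t_j\le\lambda t_{j-1}+4m\Delta$, so $\lambda t_m\le n_*:=4m^2\lambda^m\Delta$. Let $F'$ be the smallest extension field of $F$ with at least $100n_*^2$ elements.

*The prior.* Let $\theta=(\theta_1,\dots,\theta_m)$, where the $\theta_j$ are independent uniformly distributed polynomials over $F'$ of degree at most $d_j$. An observation is $(j,\xi,\theta_j(\xi))$, with a uniformly distributed *label* $(j,\xi)\in\{1,\dots,m\}\times F'$. We call $j$ its *type*. The *coin* $c_j\in F$ is the first coordinate of $\theta_j(0)$ in a fixed basis of $F'$ over $F$.

The sampler draws a label. It outputs the value $\theta_j(\xi)$ if the data determine it, by repetition or interpolation, and a uniform value otherwise.

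Call the sequence of labels *good* if:

- for each $j$, at most $d_j$ of the first $\lambda t_{j-1}$ labels have type $j$;
- for each $j$, at least $d_j+1$ of the first $t_j$ labels have type $j$;
- the points $\xi$ of the first $n_*$ labels are distinct and nonzero.

By Chebyshev's inequality and a union bound, the sequence fails to be good with probability at most $2n_*/\Delta^2+n_*^2/|F'|\le0.02$.

*The dynamics.* In a first phase the state contains a clock, a *claim* in $F$ and a *checksum* in $F^3$, all initially zero. There are $m$ rounds.

At time $t_{j-1}$ the controller names a polynomial $g_j$ of degree at most $d$ and an element $x_j\in F$. The system rejects unless $\Phi_j(g_j,x_j)$ equals the claim, and it stores $(g_j,x_j)$ for this round only.

At time $t_j$ the controller names $c_j'\in F$. The claim becomes $g_j(c_j')$, and $(c_j',c_j'^2,c_j'x_j)$ is added to the checksum. If $j<m$, the same action opens round $j+1$.

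In the second phase actions have no effect. The system can read $c_j$ by waiting for the label $(j,0)$. With at most $2m+3m'$ readings, a counter and a bounded number of registers in $F$, it checks that

$$\text{claim}=\tau_m(c_1,\dots,c_m),\qquad\text{checksum}=\sum_j(c_j,\,c_j^2,\,c_jc_{a(j)}).$$

It accepts if both hold and rejects otherwise. Acceptance and rejection are absorbing states. The reward is 1 in the accepting state and 0 elsewhere.

The mean time to absorption is at most $T:=t_m+1+(2m+3m')m|F'|$, and we take $H:=100T$. All sizes are polynomial as stated.

*The case $\tau_0=0$.* If the labels are good, a controller at rate 1 knows $c_j$ at time $t_j$. It names the true polynomials, $x_j=c_{a(j)}$ and $c_j'=c_j$, and is accepted. Since $1-\beta^t\le t/H$, we get $v/H\ge0.98-T/H=0.97$.

*The case $\tau_0\ne0$.* Consider any controller at rate $\lambda$, and condition on a good sequence of labels. Call the run *correct after round $j$* if it has not been rejected, the claim is $\tau_j(c_1,\dots,c_j)$, and the checksum is $\sum_{l\le j}(c_l,c_l^2,c_lc_{a(l)})$. The run is not correct after round 0. Acceptance requires correctness after round $m$.

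Suppose the run is not correct after round $j-1$ and $(g_j,x_j)$ passes its test. Let $(e_1,e_2,e_3)$ be the checksum minus its correct value. We show that at most $d$ values of $c_j$ permit correctness after round $j$, however $c_j'$ is chosen.

- Suppose $(e_1,e_2)\ne0$. We need $c_j'-c_j=-e_1$ and $c_j'^2-c_j^2=-e_2$. This forces $e_1\ne0$ and $c_j'+c_j=e_2/e_1$, which determines $c_j$ because $|F|$ is odd.
- Suppose $(e_1,e_2)=0$ and $(e_3,x_j-c_{a(j)})\ne0$. We need $c_j'=c_j$ and $e_3+c_j(x_j-c_{a(j)})=0$. At most one $c_j$ satisfies this.
- Otherwise the checksum and $x_j$ are right, so the claim is wrong. Then $g_j\ne\tau_j(c_1,\dots,c_{j-1},\cdot)$. We need $c_j'=c_j$, and the two polynomials agree in at most $d$ points.

At time $t_{j-1}$ the controller has seen $\theta_j$ in at most $d_j$ points, all nonzero. Hence $c_j$ is uniform given its history and $c_1,\dots,c_{j-1}$. The probability of acceptance is therefore at most $0.02+md/|F|\le0.03$. □

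*Proof of theorem 2.*

i) Deciding a quantified 3-CNF formula is PSPACE-complete. We may assume that each variable occurs at most three times: replace its occurrences by innermost existential copies, tied to it by a cycle of implications.

We use the arithmetization of Shen (1992). Write the matrix of the formula as the product of its clause polynomials. After each quantifier, insert a linearization operator for every variable bound so far. Let $m$ be the total number of operators, and assign $c_j$ to the variable of the $j$-th one. Let $\tau_j$ be the polynomial left after removing the first $j$ operators, evaluated at the latest coin of each variable.

This is a sum-check system with $d=3$. For a universal quantifier, an existential quantifier and a linearization, respectively, $\Phi_j(g,x)$ equals

$$g(0)g(1),\qquad1-(1-g(0))(1-g(1)),\qquad(1-x)g(0)+xg(1).$$

In the last case $c_{a(j)}$ is the previous coin of the same variable. The formula is false exactly when $\tau_0=0$. Apply lemma 9 with $\lambda=1$ and a field of polynomial size.

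ii) By the sparsification lemma of Impagliazzo, Paturi and Zane (2001) and the copying above, it suffices to decide in time $2^{o(n)}$ the 3-CNF formulas on $n$ variables in which each variable occurs at most three times.

Split the variables into $m=O(n/\ln n)$ blocks of size at most $\frac12\log_2n$. Identify the assignments of block $j$ with a subset $F_j\subset F$. Interpolate the indicator of each clause by a polynomial of degree less than $\sqrt n$ in each of its blocks. Let $\tau_m$ be the product of these polynomials, and put $\Phi_j(g,x):=\sum_{c\in F_j}g(c)$.

This defines a system with $d=O(\sqrt n\ln n)$, in which $\tau_0$ is the number of satisfying assignments modulo $|F|$. Take for $|F|$ each of the first $n+1$ primes above $100md$. The formula is unsatisfiable exactly when $\tau_0=0$ for all of them.

Apply lemma 9 with $\lambda:=\max_{N\le2^n}\lambda(N)=n^{o(1)}$. The models have size

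$$N=\exp O\big(\sqrt n\ln^2n+n\ln\lambda/\ln n\big)=2^{o(n)}.$$

For large $n$ we have $N\le2^n$, so $v_{\lambda(N)}\le v_\lambda$. A polynomial-time algorithm for the gap problem, repeated to reduce its error, would therefore decide the formula in time $2^{o(n)}$.

Finally, the return of a polynomial-time controller can be estimated within $0.01H$ by simulation with the sampler. A controller earning $v-0.9H$ would thus solve the gap problem. □

## 5. Computational aspects and additional remarks

The finiteness of $\Theta$ was not used in sections 2 and 3. Theorem 1 holds for any prior on the laws on $E$, with lemma 7 applied to almost every $\theta$. For a Dirichlet prior the sampler is a Pólya urn. Since $\Gamma$ and $D_z$ are non-expansive, the computations can be rounded to polynomially many bits with negligible effect. Theorems 1 and 2 therefore concern the same notion of polynomial time.

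The degree of the polynomial in theorem 1 is large, and we have not optimized it. The theorem places $\hat v$ between $v$ and $v_\lambda$, up to $\varepsilon H$, and by theorem 2 this cannot in general be sharpened to an estimate of $v$. Theorem 2 uses an exponentially large $\Theta$ and makes no claim about explicitly listed parameters.

The bound $\hat v$ can be much better than $w$. Let $\theta$ be a fair bit which each observation discloses with probability $H^{-1/2}$. At time 0 the controller may take reward $3/4$ for ever. Otherwise it must name $\theta$ at time 1, and it receives reward 1 for ever once its guess is confirmed. As $H\to\infty$ we have $w\sim H$, whereas $v_\lambda\sim\frac34H$ for all $\lambda=o(\sqrt H)$. Every policy that is optimal for some known $\theta$ takes the gamble and earns about $\frac12H$.

Martin (1967), Satia and Lave (1973) and van Hee (1976) compute on the set of reachable posteriors. The guarantees of Lee et al. (2018) and Arumugam and Singh (2022) depend on a covering of the posteriors. Sparse sampling (Kearns, Mansour and Ng (2002), Wang et al. (2005)) needs only a sampler, but its cost is exponential in $H$. Our nested simulation is their method, applied to the $J$ stages of 2.1.

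Kolter and Ng (2009) obtain polynomial bounds for Dirichlet priors. They allow polynomially many bad steps, which does not control the return when early decisions are irreversible.

Without a prior, models with exogenous inputs are studied by Wan et al. (2024) and Pla et al. (2026). The latter show that at least of the order of $H$ samples are needed to choose a single action nearly as well as with $\theta$ known. In theorem 1 only polylogarithmically many observations arrive per step.

PSPACE-hardness is known for partially observed problems (Papadimitriou and Tsitsiklis (1987)) and for decision processes with finitely many candidate models (Steimle, Kaufman and Denton (2021)). In those reductions the actions influence the observations. Theorem 2 shows that Bayesian control remains hard when they do not and inference is easy.

Several ideas used here have earlier sources.

- Comparing an algorithm having more resources with an optimum having fewer goes back to work such as Bulow and Klemperer (1996) and Kalyanasundaram and Pruhs (2000). Daniely, Linial and Shalev-Shwartz (2013) trade data for computation in supervised learning.
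- Lemma 5 is an approximate information relaxation in the sense of Brown, Smith and Sun (2010).
- Lemma 3 is a form of the total variance argument of Azar, Munos and Kappen (2013).
- Lemma 4 is an entropy estimate of the kind used for the streaming switching lemma (Jaeger and Tessaro (2019), Shahaf, Ordentlich and Segev (2020)).
- Matching marginal laws by conditioning on the present state is the device of Derman and Strauch (1966).
- Section 4 uses the secret sharing of Shamir (1979) and the protocols of Lund et al. (1992), Shamir (1992) and Shen (1992).

## Literature

Arumugam, D. and S. Singh (2022); Planning to the information horizon of BAMDPs via epistemic state abstraction, arXiv:2210.16872.

Azar, M.G., R. Munos and H.J. Kappen (2013); Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model, Machine Learning 91.

Brown, D.B., J.E. Smith and P. Sun (2010); Information relaxations and duality in stochastic dynamic programs, Operations Research 58.

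Bulow, J. and P. Klemperer (1996); Auctions versus negotiations, American Economic Review 86.

Daniely, A., N. Linial and S. Shalev-Shwartz (2013); More data speeds up training time in learning halfspaces over sparse vectors, NIPS.

Derman, C. and R.E. Strauch (1966); A note on memoryless rules for controlling sequential control processes, Ann. Math. Statist. 37.

van Hee, K.M. (1976); Approximations in Bayesian controlled Markov chains, Memorandum COSOR 76-15, Eindhoven University of Technology.

Impagliazzo, R., R. Paturi and F. Zane (2001); Which problems have strongly exponential complexity?, J. Comput. System Sci. 63.

Jaeger, J. and S. Tessaro (2019); Tight time-memory trade-offs for symmetric encryption, EUROCRYPT.

Kalyanasundaram, B. and K. Pruhs (2000); Speed is as powerful as clairvoyance, J. ACM 47.

Kearns, M., Y. Mansour and A.Y. Ng (2002); A sparse sampling algorithm for near-optimal planning in large Markov decision processes, Machine Learning 49.

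Kolter, J.Z. and A.Y. Ng (2009); Near-Bayesian exploration in polynomial time, ICML.

Lee, G., S. Choudhury, B. Hou and S.S. Srinivasa (2018); Bayes-CPACE: PAC optimal exploration in continuous space Bayes-adaptive Markov decision processes, arXiv:1810.03048.

Lund, C., L. Fortnow, H. Karloff and N. Nisan (1992); Algebraic methods for interactive proof systems, J. ACM 39.

Martin, J.J. (1967); Bayesian decision problems and Markov chains, Wiley.

Papadimitriou, C.H. and J.N. Tsitsiklis (1987); The complexity of Markov decision processes, Math. Oper. Res. 12.

Pla, C., H. Richard, M. Abeille and V. Perchet (2026); Minimax PAC bounds for learning in exogenous contextual MDPs, arXiv:2606.25170.

Satia, J.K. and R.E. Lave (1973); Markovian decision processes with uncertain transition probabilities, Operations Research 21.

Shahaf, I., O. Ordentlich and G. Segev (2020); An information-theoretic proof of the streaming switching lemma for symmetric encryption, ISIT.

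Shamir, A. (1979); How to share a secret, Comm. ACM 22.

Shamir, A. (1992); IP = PSPACE, J. ACM 39.

Shen, A. (1992); IP = PSPACE: simplified proof, J. ACM 39.

Steimle, L.N., D.L. Kaufman and B.T. Denton (2021); Multi-model Markov decision processes, IISE Transactions 53.

Wan, J., S.R. Sinclair, D. Shah and M.J. Wainwright (2024); Exploiting exogenous structure for sample-efficient reinforcement learning, arXiv:2409.14557.

Wang, T., D. Lizotte, M. Bowling and D. Schuurmans (2005); Bayesian sparse sampling for on-line reward optimization, ICML.

Ye, Y. (2011); The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, Math. Oper. Res. 36.
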